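# The Time Horizon of Multilayer Neural Networks in the Mean Field Regime

Claude

*Autonomous unpublished manuscript*

## Abstract

A convergence theorem for the mean field limit applies to a finite network only while the network follows that limit. For three layers of width $n$, trained by stochastic gradient descent with step size $\epsilon$, Pham and Nguyen bound the discrepancy up to time $T$ by $e^{K(1+T^K)}(n^{-1/2}+\epsilon^{1/2})$, up to a logarithm. The power of $T$ is unspecified.

We prove that the optimal power equals the depth. With $L\ge3$ layers the prefactor can be taken to be $e^{K(1+T^L)}$. Conversely, we construct problems with a convex loss whose mean field loss decays like $e^{-t/T}$, while the network never learns unless both $n$ and $1/\epsilon$ exceed $e^{cT^L}$. For any single problem the exponent improves to $o(T^L)$, and examples with a Gaussian first layer show that no rate can be attached to this improvement. In particular, the worst-case horizon of the three-layer mean field approximation is $(\log n)^{1/3}$.

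## 1 Introduction

Mean field (MF) analyses of neural networks have two parts. One shows that a wide network stays near an infinite-width dynamics, and the other shows that this dynamics minimizes the loss (Mei et al., 2018; Chizat & Bach, 2018). Pham & Nguyen (2021) carry out both for three-layer networks trained by stochastic gradient descent (SGD). Their Theorem 3 is the approximation bound quoted above. Their Theorem 8 gives global convergence of the limit under a convergence mode assumption. Nguyen & Pham (2020) treat arbitrary depth.

Suppose that the limit learns in time $T$. How wide must the network be, and how small its step size, for it to learn too? The known answer is $\exp(KT^K)$. The high power comes from Gronwall's lemma with a Lipschitz constant that grows along with the weights, so one may suspect that it is an artifact of the proof. We show that the answer is $\exp(\Theta(T^L))$ at depth $L$. The argument has three steps.

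**Step 1 (Theorem 1 in Section 3).** We prove the approximation bound with prefactor $e^{K(1+T^L)}$, uniformly over the neurons and independently of the data dimension. For each fixed problem the exponent is $o(T^L)$.

**Step 2 (Theorem 3 in Section 4.1).** We give a matching lower bound, in width and in step size. The MF loss tends to zero exponentially, while the network's loss stays above a constant forever. A variant with full support satisfies the assumptions of the global convergence theorem of Pham and Nguyen (Proposition 4).

**Step 3 (Theorem 5 in Section 4.2).** We show that $o(T^L)$ is optimal for a fixed problem. Two data points and a standard Gaussian first layer suffice.

All proofs are in the appendices.

**Notations.** $K$ and $c$ are large and small positive constants whose values may vary. They depend only on $L$ and the constants in Assumptions 1 and 2, unless we say otherwise. We write $[n]=\{1,\dots,n\}$ and $s_+=\max\{s,0\}$.

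## 2 Multilayer neural networks and the mean field limit

### 2.1 Multilayer neural network

We use the model of Pham & Nguyen (2021), at any depth $L\ge3$. The widths are $n_1,\dots,n_{L-1}$, with minimum $n_{\min}$ and maximum $n_{\max}$, and $n_L=1$. On input $x\in\mathbb R^d$,

$$
\mathbf H_1(j)=\langle \mathbf w_1(j),x\rangle,\qquad
\mathbf H_i(j')=\frac1{n_{i-1}}\sum_j \mathbf w_i(j,j')\varphi_{i-1}(\mathbf H_{i-1}(j)),\qquad
\hat{\mathbf y}=\varphi_L(\mathbf H_L).
$$

For a sample $z=(x,y)$ and a loss $\mathcal L\ge0$, the backward pass is

$$
\mathbf D_L=\partial_2\mathcal L(y,\hat{\mathbf y})\varphi_L'(\mathbf H_L),\qquad
\mathbf B_i(j)=\frac1{n_{i+1}}\sum_{j'}\mathbf w_{i+1}(j,j')\mathbf D_{i+1}(j'),\qquad
\mathbf D_i=\varphi_i'(\mathbf H_i)\mathbf B_i.
$$

The gradients are $\mathbf G_1(j)=\mathbf D_1(j)x$ and $\mathbf G_i(j,j')=\varphi_{i-1}(\mathbf H_{i-1}(j))\mathbf D_i(j')$. Given i.i.d. samples $z(k)\sim\mathcal P$, a step size $\epsilon\in(0,1]$ and schedules $\xi_i\ge0$, SGD is

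$$
\mathbf w_i(k+1)=\mathbf w_i(k)-\epsilon\,\xi_i(k\epsilon)\,\mathbf G_i(z(k);\mathbf W(k)).
$$

### 2.2 Mean field limit

Let $(\Omega_i,P_i)$, $i\in[L]$, be probability spaces, with $\Omega_L$ a single point. The MF weights are measurable functions $w_1(t,\cdot)$ on $\Omega_1$ and $w_i(t,\cdot,\cdot)$ on $\Omega_{i-1}\times\Omega_i$. Define $H_i,\hat y,B_i,D_i,G_i$ as above, replacing each average over layer $i$ by integration against $P_i$. The MF limit $W(t)$ solves

$$
\partial_tw_i=-\xi_i(t)\,\mathbb E_Z[G_i(Z;W(t))],\qquad w_i(0)=w_i^0,
$$

where $Z=(X,Y)\sim\mathcal P$. For both the network and the limit, $\mathscr L$ denotes the loss averaged over $Z$.

**Assumption 1 (Regularity).** The functions $\varphi_1,\dots,\varphi_{L-1}$ are bounded by $K$. Each $\varphi_i'$, $\xi_i$ and $\partial_2\mathcal L(y,\cdot)$ is bounded by $K$ and $K$-Lipschitz. Almost surely $|X|\le K$.

**Assumption 2 (Initialization).** We have $|w_i^0|\le K$ for $i\ge2$, and $\mathscr L(W(0))\le K$.

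The bound on the initial loss is our only addition to the hypotheses of Pham and Nguyen. The MF equations have a unique global solution, by Picard iteration and the bounds of Lemma 6 below; see also Pham & Nguyen (2021, Theorem 1).

## 3 How long the network follows its limit

### 3.1 The coupling

Sample independent neurons $C_i(j)\sim P_i$ and set

$$
\bar{\mathbf w}_1(t,j)=w_1(t,C_1(j)),\qquad
\bar{\mathbf w}_i(t,j,j')=w_i(t,C_{i-1}(j),C_i(j'))+\zeta_i(j,j').
$$

The variables $\zeta_i(j,j')$ are centered, bounded by $K$, and independent of each other and of everything else, with $\zeta_L=0$. Start SGD at $\mathbf W(0)=\bar{\mathbf W}(0)$, with independent data.

For $\zeta=0$ this is the coupling by a neuronal embedding of Pham and Nguyen. The variables $\zeta$ let us include i.i.d. initializations directly: in a middle layer, take $w_i^0$ to be the mean of the initial law. We measure the error by

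$$
\mathscr D_T=\sup_{t\le T}\big\|\mathbf W(\lfloor t/\epsilon\rfloor)-\bar{\mathbf W}(t)\big\|_\infty,\qquad
\mathscr E_T=\sup_{t\le T}\mathbb E_Z\big|\hat{\mathbf y}(X;\mathbf W(\lfloor t/\epsilon\rfloor))-\hat y(X;W(t))\big|.
$$

Here $\|\cdot\|_\infty$ is the maximum over all weights, with the Euclidean norm on first-layer weights.

### 3.2 Main result: the upper bound

**Theorem 1.** *Under Assumptions 1 and 2, for $T\ge0$ and $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$
\mathscr D_T+\mathscr E_T\le e^{K_T}\Big(\frac1{\sqrt{n_{\min}}}+\sqrt\epsilon\Big)\log^{1/2}\frac{3n_{\max}}\delta .
$$

*The number $K_T$ does not depend on the widths, $\epsilon$ or $\delta$, and satisfies $K_T\le K(1+T^L)$. For each fixed problem, $K_T=o(T^L)$ as $T\to\infty$.*

The following consequence is immediate.

**Corollary 2.** *Let all hidden widths equal $n$, and let $\epsilon\le1/n$. Then $\mathscr D_T+\mathscr E_T\to0$ in probability for $T=c(\log n)^{1/L}$, uniformly over problems with the same constants. For a fixed problem, the same holds for $T=\omega(n)(\log n)^{1/L}$ with some $\omega(n)\to\infty$.*

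## 4 Matching lower bounds

Our examples have $\xi_i\equiv1$ and $\varphi_L=\mathrm{id}$. They use a *unit initialization*: the first-layer weights are i.i.d. with law $\rho^1$, and all other weights equal $1$. This is a special case of i.i.d. initialization.

### 4.1 Main result: the limit learns and the network does not

**Theorem 3.** *Let $L\ge3$ and $\delta\in(0,1)$. There are nondecreasing activations, a loss that is convex in its second variable, and a constant $K=K(L,\delta)$ with the following property. For every $T\ge K$ there are finitely supported laws $\mathcal P$ on $\mathbb R^6\times\mathbb R$ and $\rho^1$ on $\mathbb R^6$ such that Assumptions 1 and 2 hold with absolute constants, and:*

*(a) $\mathscr L(W(t))\le Ke^{-t/T}$ for all $t\ge0$.*

*(b) For all widths and all $\epsilon\in(0,1]$ with $\min\{n_1,1/\epsilon\}\le\exp(T^L/K)$,*

$$
\mathbb P\Big(\inf_{k\ge0}\mathscr L(\mathbf W(k))\ge\tfrac32\Big)\ge1-\delta .
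$$

Conversely, take any problem that satisfies our assumptions and (a), and fix $\alpha>0$. By Theorem 1, SGD reaches loss $\alpha$ with probability $1-\delta$ once a common width $n$ and $1/\epsilon$ both exceed $\exp(K_{\alpha,\delta}T^L)$. Thus both thresholds are $\exp(\Theta(T^L))$ in the worst case. By (b), neither resource compensates for the other, and longer training does not help.

The obstruction persists when the first layer has full support.

**Proposition 4.** *In Theorem 3, fix $T^*<\infty$ and replace $\rho^1$ by $(1-\lambda)\rho^1+\lambda\mathsf N(0,I_6)$, with $\lambda>0$ small enough. Then (a) still holds. Under the condition in (b), with probability at least $1-2\delta$, we have $\mathscr L(\mathbf W(k))\ge1$ for all $k\le T^*/\epsilon$. If $n_1\le\exp(T^L/K)$, this holds for all $k$.*

*For $L=3$, the problem satisfies Assumptions 1–3 of Pham & Nguyen (2021) and the further conditions of their Theorem 8 for a trained third layer.*

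### 4.2 Main result: one fixed problem

The problem in Theorem 3 depends on $T$. This is unavoidable, by the last assertion of Theorem 1. That assertion is also sharp.

**Theorem 5.** *Let $L\ge3$, and let $\omega(n)\to\infty$ arbitrarily slowly. There is a problem satisfying Assumptions 1 and 2, with $d=1$, two data points, smooth activations and $\rho^1=\mathsf N(0,1)$, such that $\mathscr L(W(t))\ge1$ for all $t$. Yet for hidden widths $n$ and $\epsilon\le1/n$,*

$$
\mathbb P\Big(\min_{k\le T_n/\epsilon}\mathscr L(\mathbf W(k))\le1-c\Big)\to1\qquad\text{as }n\to\infty .
$$

*Here $T_n\le(\log n)^{1/L}(\log\log n)^K$ for all large $n$, and $T_n\le\omega(n)(\log n)^{1/L}$ for infinitely many $n$.*

### 4.3 High-level idea of the proofs

The limit has a bounded amount of loss to dissipate, so each layer moves by $O(\sqrt T)$ in root mean square. A perturbation of the first layer crosses $L-1$ layers going forward and the same layers going backward. Its growth rate should therefore be at most $T^{L-1}$. Individual weights can be far larger than $\sqrt T$, so we first control the mean square error and then treat it as a forcing term for individual neurons.

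For Theorem 3, a sequence of increasingly rare neuron populations drives the upper weights to size $\sqrt T$ in time $T$. One further population, the *pivots*, is solely responsible for two almost opposite inputs. To fit them, its outgoing weight must grow to order $T^{L/2}$. Meanwhile it is balanced on an unstable ridge between the two inputs, where perturbations grow by a factor $e^{cT^L}$. The limit stays on the ridge by symmetry. The network is pushed off it, by SGD noise or by an imbalance in the sampled neurons. The pivots then saturate on one of the two inputs and never recover.

In Theorem 5, one data point makes all upper weights grow. The other sits at a local maximum of its loss, where the sampling error is amplified at the maximal rate.

## 5 Discussion

For two layers and squared loss, Mei et al. (2019) prove bounds with prefactor $e^{KT}$ for fixed output weights and $e^{KT^3}$ for trained ones. Their hypotheses differ from ours. Glasgow et al. (2025) reach longer horizons under geometric conditions. With fixed output weights, Glasgow & Bruna (2026) obtain uniform-in-time bounds with prefactor $\exp(K\int_0^\infty\sqrt{\mathscr L}\,dt)$. Under condition (a) this is $e^{O(T)}$, and Theorem 3 rules out such a bound for deep networks under Assumptions 1 and 2.

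The closest lower bound we know is that of Wang & Yang (2027), for two-layer networks with fixed output weights and slowly decaying loss. They also use atoms on flat parts of the activation and amplify an imbalance in their counts. In their setting errors grow at most exponentially in time, and the network fits earlier than its limit. Han-Kwan & Nguyen (2016) prove instability at logarithmic times for Vlasov systems. To our knowledge, no earlier work identifies the dependence on $T$ for networks with three or more layers.

Several of our tools are known. The coupling comes from Sznitman (1991), Mei et al. (2018) and Pham & Nguyen (2021). Wojtowytsch & E (2020) use dissipation to bound the growth of second moments. The balance between layers in Appendix C is familiar from homogeneous networks (Du et al., 2018). Escape from unstable equilibria under noise is a classical theme (Pemantle, 1990).

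Our lower bounds are worst-case statements. They use designed activations and constant initial weights above the first layer, and their inputs have no appended bias coordinate. The loss in Theorem 5 is not convex. We do not determine the exponent for a prescribed model, such as tanh networks with squared loss and a Gaussian first layer.

## A Notational preliminaries and useful tools

For an array indexed by neurons, $\|\cdot\|_2$ is the root mean square of its entries. For an MF quantity it is the $L^2$ norm over neurons. For a collection of layers we take the maximum over the layers. We put $S=1+T$ and write $Q$ for a generic quantity of the form $KS^K$. All samples considered have $|x|\le K$.

**Lemma 6.** *Up to time $T$, in the limit and along every SGD path, the weights of layers $i\ge2$ and all $B_i,D_i,G_i$ are bounded by $Q$. Under such a bound on the weights, $H_i,\hat y,B_i,D_i,G_i$ are $Q$-Lipschitz functions of the weights in $\|\cdot\|_\infty$. Hence they are $Q$-Lipschitz in time in the limit, they change by at most $Q\epsilon$ in one SGD step, and $\mathscr D_T+\mathscr E_T\le Q$.*

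*Proof.* We have $|D_L|\le K$. A bound $|D_i|\le Q$ gives $|G_i|\le Q$, then $|w_i|\le Q$, then $|B_{i-1}|,|D_{i-1}|\le Q$. Downward induction proves the first claim. The Lipschitz bounds follow from one forward and one backward pass using Assumption 1. ∎

We use one concentration inequality (Pinelis, 1994, Theorem 3.5). If $M$ is a martingale in a separable Hilbert space with $M_0=0$ and increments bounded by $b$, then $\mathbb P(\max_{k\le m}|M_k|\ge s)\le2e^{-s^2/(2mb^2)}$. Integrating the tail gives

$$
\Big\|\max_{k\le m}|M_k|\Big\|_{L^p}\le Kb\sqrt{mp},\qquad p\ge1. \tag{1}
$$

Under a unit initialization, the neurons within each layer $i\ge2$ remain identical. The state then consists of a pair $(u,a)$ of incoming and outgoing weights for each first-layer neuron, together with scalars $w_3,\dots,w_L$. Writing $\hat{\mathbb E}$ for the average over first-layer neurons,

$$
H_2=\hat{\mathbb E}[a\varphi_1(\langle u,x\rangle)],\qquad H_i=w_i\varphi_{i-1}(H_{i-1})\quad(i\ge3).
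$$

The limit has the same form, with $\hat{\mathbb E}$ replaced by an expectation.

## B The upper bound: proof of Theorem 1

Define

$$
A=A_T=1+\max_i\int_0^T\|\partial_tw_i\|_2\,dt,\qquad \Lambda=SA^{2L-4},\qquad w_i^*=\sup_{t\le T}|w_i(t)|.
$$

We prove the theorem with $K_T=KS\Lambda$. The first assertion of the next lemma gives both stated properties of $K_T$.

**Lemma 7.** *We have $A^2\le KS$, and $A_T^2=o(T)$ for a fixed problem. For $i\ge2$,*

$$
\|w_i^*\|_2\le KA,\qquad \sup_{c_{i-1}}\|w_i^*(c_{i-1},\cdot)\|_2\le KSA^{L-i}.
$$

*Proof.* By the chain rule,

$$
\frac d{dt}\mathscr L(W(t))=-\sum_i\xi_i\|\mathbb E_ZG_i\|_2^2\le-c\sum_i\|\partial_tw_i\|_2^2. \tag{2}
$$

Let $\mathscr L_\infty$ be the limit of the loss. For $t_0\le T$, Cauchy–Schwarz gives

$$
A_T\le A_{t_0}+K\sqrt{T\,(\mathscr L(W(t_0))-\mathscr L_\infty)}.
$$

Taking $t_0=0$, and then $t_0$ large, proves the first assertion.

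Next, $w_i^*\le K+\int_0^T|\partial_tw_i|\,dt$, so $\|w_i^*\|_2\le KA$. The backward pass then gives $\|D_i\|_2\le KA^{L-i}$ for each sample. Finally, $|\partial_tw_i(t,c_{i-1},c_i)|\le K\,\mathbb E_Z|D_i(c_i)|$ for every $c_{i-1}$. Integrating in time gives the last bound. ∎

Call a finite network $V=(v_1,\dots,v_L)$ *tame* if, for $i\ge2$,

$$
\|v_i\|_2\le KA,\qquad \max_j\|v_i(j,\cdot)\|_2\le KSA^{L-i},\qquad \|v_i\|_\infty\le Q.
$$

**Lemma 8.** *Let $V,\tilde V$ be tame, and put $e_2=\|V-\tilde V\|_2$ and $e_\infty=\|V-\tilde V\|_\infty$. For each sample, their gradients satisfy*

$$
\|G-\tilde G\|_2\le K\Lambda e_2,\qquad \|G-\tilde G\|_\infty\le K\Lambda e_\infty+Qe_2 .
$$

*Proof.* For either network, Cauchy–Schwarz gives

$$
\|D_i\|_2\le KA^{L-i},\qquad 
\|B_i\|_\infty\le\max_j\|v_{i+1}(j,\cdot)\|_2\,\|D_{i+1}\|_2\le KSA^{2(L-i-1)}.
$$

In particular $\|B_i\|_\infty,\|D_i\|_\infty\le K\Lambda$.

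In the forward pass, $\|H_i-\tilde H_i\|_2\le Ke_2+KA\|H_{i-1}-\tilde H_{i-1}\|_2$ and $\|H_i-\tilde H_i\|_\infty\le Ke_\infty+Q\|H_{i-1}-\tilde H_{i-1}\|_2$. Hence

$$
\|H_i-\tilde H_i\|_2\le KA^{i-1}e_2,\qquad \|H_i-\tilde H_i\|_\infty\le Ke_\infty+Qe_2.
$$

We claim that $\|D_i-\tilde D_i\|_2\le KSA^{2L-i-3}e_2$. For $i=L$, the left side is at most $KA^{L-1}e_2$, and $A^2\le KS$. The induction step follows from

$$
\|D_i-\tilde D_i\|_2\le K\|B_i\|_\infty\|H_i-\tilde H_i\|_2+Ke_2\|D_{i+1}\|_2+KA\|D_{i+1}-\tilde D_{i+1}\|_2 .
$$

The same decomposition in the maximum norm gives

$$
\|D_i-\tilde D_i\|_\infty\le K\|B_i\|_\infty\|H_i-\tilde H_i\|_\infty+Ke_\infty\|D_{i+1}\|_2+Qe_2\le K\Lambda e_\infty+Qe_2.
$$

For $i=L$ this last bound follows directly from the claim.

Each gradient is a product of a function of $j$ and a function of $j'$. So in either norm,

$$
\|G_i-\tilde G_i\|\le K\|D_i-\tilde D_i\|+K\|H_{i-1}-\tilde H_{i-1}\|\,\|D_i\|,
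$$

where the last term is absent for $i=1$. Substituting the preceding bounds proves the lemma. ∎

*Proof of Theorem 1.* Put $p=\log(3n_{\max}/\delta)$ and $\eta=(n_{\min}^{-1/2}+\epsilon^{1/2})\sqrt p$. A maximum over $Kn_{\max}^2$ random variables increases a common $L^p$ bound by at most a constant factor.

**Step 1: Sampling errors.** Fix $t$ and $z$. With $H_i,B_i,D_i$ denoting MF quantities, consider the differences

$$
\frac1{n_{i-1}}\sum_j\bar{\mathbf w}_i(t,j,j')\varphi_{i-1}(H_{i-1}(C_{i-1}(j)))-H_i(C_i(j')),
$$

$$
\frac1{n_{i+1}}\sum_{j'}\bar{\mathbf w}_{i+1}(t,j,j')D_{i+1}(C_{i+1}(j'))-B_i(C_i(j)).
$$

The second vanishes for $i=L-1$. In all other cases, given the neuron that is not summed over, the difference is an average of at least $n_{\min}$ independent centered variables bounded by $Q$.

Let $\mathrm{dev}(z)$ be the supremum of their absolute values over layers, neurons and $t\le T$. Apply (1) on a grid of $n_{\min}+1$ times, and Lemma 6 between grid points. This gives $\|\mathrm{dev}(z)\|_{L^p}\le Q\eta$ for every $z$.

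Let $\bar G(t,z)$ be the MF gradient evaluated at the sampled neurons. A forward and a backward induction give

$$
\|\mathbf G(z;\bar{\mathbf W}(t))-\bar G(t,z)\|_\infty+|\hat{\mathbf y}(x;\bar{\mathbf W}(t))-\hat y(x;W(t))|\le Q\,\mathrm{dev}(z). \tag{3}
$$

Similarly, compare each row average of $w_i^*(C_{i-1}(j),C_i(j'))^2$ with $\|w_i^*(C_{i-1}(j),\cdot)\|_2^2$, and compare the average of the latter over $j$ with $\|w_i^*\|_2^2$. The largest discrepancy $\mathrm{dev}^*$ has $L^p$ norm at most $Q\eta$. By Lemma 7, if $\mathrm{dev}^*\le1$, then every network within $\|\cdot\|_\infty$-distance $1$ of some $\bar{\mathbf W}(t)$, $t\le T$, is tame.

**Step 2: The sampled limit almost solves the SGD recursion.** With $\xi$ acting layer by layer, set

$$
\mathcal R_k=\bar{\mathbf W}(k\epsilon)-\bar{\mathbf W}(0)+\epsilon\sum_{l<k}\xi(l\epsilon)\,\mathbf G(z(l);\bar{\mathbf W}(l\epsilon)).
$$

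This is the sum of three terms:

- a Riemann sum error, at most $Q\epsilon$ by Lemma 6;
- the martingale $\epsilon\sum_{l<k}\xi(l\epsilon)\big(\bar G(l\epsilon,z(l))-\mathbb E_Z\bar G(l\epsilon,Z)\big)$;
- a term bounded by $Q\epsilon\sum_{l<k}\mathrm{dev}(z(l))$, by (3).

Apply (1) to each entry of the second term, and Minkowski's inequality to the third. We obtain $\big\|\max_{k\le T/\epsilon}\|\mathcal R_k\|_\infty\big\|_{L^p}\le Q\eta$. Since $e^{-p}\le\delta$, Markov's inequality shows that with probability at least $1-\delta$,

$$
\max_{k\le T/\epsilon}\|\mathcal R_k\|_\infty+\mathrm{dev}^*+\mathbb E_Z\,\mathrm{dev}(Z)\le Q\eta. \tag{4}
$$

**Step 3: Stability.** By Lemma 8, there is $Q_1\le Q$ such that the gradient is $K\Lambda$-Lipschitz on tame networks in the norm $\|\cdot\|_\infty+Q_1\|\cdot\|_2$. Let $E_k$ be the distance from $\mathbf W(k)$ to $\bar{\mathbf W}(k\epsilon)$ in this norm. Suppose that (4) holds, that $\mathrm{dev}^*\le1$, and that $E_l\le1$ for all $l<k$. Then

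$$
E_k\le Q\eta+K\Lambda\epsilon\sum_{l<k}E_l,\qquad\text{and so}\qquad E_k\le Q\eta\,e^{K\Lambda T}.
$$

If $Q\eta e^{K\Lambda T}\le1$, then (4) implies $\mathrm{dev}^*\le1$, and induction gives this estimate for all $k\le T/\epsilon$. Lemma 6, (3) and (4) then yield $\mathscr D_T+\mathscr E_T\le Q\eta e^{K\Lambda T}$. Otherwise the same conclusion, with a larger $Q$, follows from $\mathscr D_T+\mathscr E_T\le Q$. Finally, $Qe^{K\Lambda T}\le e^{KS\Lambda}$. ∎

## C Permanent failure: proofs for Section 4.1

In this appendix, constants may also depend on $\delta$. Let $R=2^J$ be large and put $\theta=R^{-L-1}$. Terms $o(1)$ tend to zero as $R\to\infty$, uniformly in the widths and in $\epsilon$.

### C.1 Construction

**Activations and loss.** Let $\varphi_1(s)=\int_{-\infty}^s(4-|s'|)_+\,ds'$. It equals $0$ for $s\le-4$, $(s+4)^2/2$ on $[-4,0]$, and $16$ for $s\ge4$. For $2\le i<L$, let $\varphi_i$ be odd, equal to $s$ on $[0,8]$ and to $8+\tanh(s-8)$ for $s\ge8$.

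Let $\mathcal L(y,\hat y)=h((y-\hat y)_+)$, where $h(s)=s^2/2$ for $s\le1$ and $h(s)=s-1/2$ for $s\ge1$. All labels equal $8$.

**Inputs.** There are three kinds.

| Kind | Input | Probability of each |
|---|---|---|
| ridge | $x_\pm=(\pm1,\theta,0,0,0,0)$ | $1/5$ |
| trigger | $x'_\pm=(1,0,\pm1,0,0,0)$ | $1/5$ |
| ladder, $l\in[J]$ | $x_l=(0,0,0,1,l/J,l^2/J^2)$ | $p_l=2^{l-1}/(5(R-1))$ |

**Neurons.** Put $m_l=2^{-2(L-1)l}/16$ for $l\in[J]$, $m=m_J=R^{2-2L}/16$, and $m_0=1-m-\sum_{l\in[J]}m_l$. The law $\rho^1$ has the following atoms.

- The *pivot* $(0,-3/\theta,0,-4,0,0)$ has mass $m$.
- For a *level* $l\in\{0,\dots,J\}$ and a *sign* $s=\pm1$, the atom $(0,-4/\theta,4s,4-8l^2,16lJ,-8J^2)$ has mass $m_l/2$.

An atom of the second kind has preactivation $-4$ at the ridge inputs, $\pm4s$ at the triggers, and $4-8(l-l')^2$ at $x_{l'}$. Since $\varphi_1'$ vanishes at all these values, its incoming weight never moves. The pivot has preactivation $-4$ at every ladder input, and this never changes either.

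**Dynamics.** We write $\Delta$ for the increment in one SGD step. Suppose that $w_3=\dots=w_L=\beta\ge1$ and that all $a\ge1$. Define

$$
f(x)=\beta^{L-2}\,\hat{\mathbb E}[a\varphi_1(\langle u,x\rangle)]\ge0,\qquad r(x)=\min\{1,(8-f(x))_+\}.
$$

If $f<8$, all upper layers are in their linear range and the output is $f$. If $f\ge8$, the output is at least $8$ and the gradient vanishes. A step on $x$ is therefore

$$
\Delta\beta=\frac{\epsilon rf}\beta,\qquad
\Delta a=\epsilon r\beta^{L-2}\varphi_1(\langle u,x\rangle),\qquad
\Delta u=\epsilon r\beta^{L-2}a\,\varphi_1'(\langle u,x\rangle)\,x. \tag{5}
$$

So the supposition persists, and $\beta$ and every $a$ are nondecreasing. Moreover,

$$
\epsilon rf=\hat{\mathbb E}[a\Delta a]\le8,\qquad 2\epsilon rf\le\Delta(\beta^2)\le10\epsilon rf. \tag{6}
$$

The limit obeys (5) in continuous time, averaged over $x$.

All pivots move together. For their incoming weight $u$, put $v=u_1$ and $b=4+\theta u_2$. Then $\langle u,x_\pm\rangle=b\pm v-4$. Initially $v=0$ and $b=1$, and $b$ is nondecreasing.

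If each sign has mass at least $1/4$ and $\beta\ge2$, then $f(x'_\pm)\ge8$. From then on the triggers cause no update, and we say that they are *off*.

### C.2 Proof of Theorem 3(a)

In the limit, $v\equiv0$ and the triggers never cause an update. Indeed, while the pivot's first and third coordinates vanish, we have $f(x'_\pm)\ge16(1-m)/2+8m=8$, and the two ridge inputs exert opposite forces on $v$. So this describes a solution, which is the only one by uniqueness.

Let $a_l$ be the outgoing weight at level $l$. By (5), $\beta^2$ and $\mathbb E[a^2]$ have the same derivative, so they are equal. Hence $\sqrt{m_l}\,a_l\le\beta$.

While $2^{l-1}\le\beta\le2^l$, we have $f(x_l)\le16\sqrt{m_l}\beta^{L-1}\le4$. Thus $r(x_l)=1$ and

$$
\frac d{dt}\big(\sqrt{m_l}\,a_l\big)=16p_l\sqrt{m_l}\,\beta^{L-2}\ge c/R.
$$

This phase lasts at most $K2^lR$. Summing over $l\in[J]$ gives $\beta(t_0)\ge R$ for some $t_0\le KR^2$.

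We state the next estimate with some slack, for use in Section C.4. Suppose that $\beta\ge R/2$ and $|v|\le1/2$. Then the triggers are off, level $l$ has $\partial_ta=16\beta^{L-2}p_lr(x_l)$, and the pivot has $\partial_ta\ge\beta^{L-2}(r(x_+)+r(x_-))/40$. Also $m_lp_l\ge cR^{2-2L}$, and the loss at each input is at most $8r^2$. By (2),

$$
\frac d{dt}\mathscr L\le-cR^{-2}\,\mathbb E_Z[r(X)^2]\le-cR^{-2}\mathscr L. \tag{7}
$$

This applies for all $t\ge t_0$. Therefore $\mathscr L(W(t))\le K\exp(-t/(K_0R^2))$ for all $t\ge0$. Taking $R$ to be the largest power of two with $K_0R^2\le T$ proves (a). ∎

### C.3 Proof of Theorem 3(b)

Let $N=\exp(c_0R^{2L})$, where $c_0$ is a small constant chosen in Steps 4 and 5. Since $R^2\ge T/(4K_0)$, it suffices to treat $\min\{n_1,1/\epsilon\}\le N$. Say that the network *fails* if its loss is at least $3/2$ at every step. Output zero at one ridge input already contributes $3/2$ to the loss.

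**Step 1: The initial sample.** Let $\hat m$, $\hat m_l$ and $\hat\pi_\pm$ be the sampled fractions of pivots, of level $l$, and of sign $\pm1$. If $\hat m=0$, the network fails. For $n_1\le R$ this has probability at least $1-Rm=1-o(1)$.

For $n_1>R$, with probability at least $1-\delta/2$,

$$
\hat m\le Km,\qquad
\frac{\mathbb I(\hat m>0)}{\hat m}+\sum_{l\in[J]}\frac{\mathbb I(\hat m_l>0)}{\hat m_l}\le\frac Km,\qquad
\hat\pi_\pm\ge\frac14,\qquad \hat\pi_+\ne\hat\pi_-. \tag{8}
$$

The first two bounds follow from Markov's inequality. Here we use that a binomial variable $\mathsf B$ with parameters $(n,q)$ satisfies $\mathbb E[n\,\mathbb I(\mathsf B>0)/\mathsf B]\le2n\,\mathbb E[1/(\mathsf B+1)]\le2/q$. The third follows from Chebyshev's inequality. A tie between the signs has probability $O(n_1^{-1/2})$.

From now on we condition on a sample that satisfies (8) and has $\hat m>0$. The letter $a$ now denotes the pivot's outgoing weight.

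**Step 2: Learning requires a large pivot weight.** Let $a_*=c_*R^L$ with $c_*\le1$, and let $\tau\le\infty$ be the first $k$ with $a_k\ge a_*$. We claim that

$$
\beta_k\le KR\qquad(k<\tau), \tag{9}
$$

with $K$ independent of $c_*$. When $\beta$ first reaches $R$, it is at most $R+8$, and the triggers are off. By (6), it is enough to bound the sum of $\epsilon rf$ over the subsequent steps before $k$ by $KR^2$.

Ridge steps contribute $\sum\hat m\,a\Delta a\le\hat ma_*^2\le KR^2$.

Steps on $x_l$ contribute nothing if $\hat m_l=0$. Otherwise consider the nondecreasing quantity $f(x_l)/\beta^{L-2}$. A step on $x_l$ increases it by at least $256\,\hat m_l\,\epsilon rR^{L-2}$, and $r(x_l)=0$ once it reaches $8R^{2-L}$. So these steps satisfy $\sum\epsilon r\le1+R^{4-2L}/\hat m_l$. Now use $rf\le8r$, sum over $l$, and apply (8). This proves (9).

Choose $c_*$ so small that $f(x_\pm)\le16\hat ma_*(KR)^{L-2}\le1$ for $k<\tau$. Then, before $\tau$, we have $r(x_\pm)=1$ and the loss exceeds $3/2$. In particular the network fails if $\tau=\infty$.

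Set $\gamma_k=\epsilon\beta_k^{L-2}a_k$. This sequence is nondecreasing. For $k<\tau$ and large $R$,

$$
\epsilon\le\gamma_k\le\gamma_*:=K\epsilon R^{2L-2},\qquad \Delta a\le KR^{L-2}\le a_*/10.
$$

Let $\tau_0$ be the first $k$ with $a_k\ge a_*/2$. By (6), $\beta_{\tau_0}^2\ge2\hat m\sum_{k<\tau_0}a\Delta a\ge cR^2$. So the triggers are off from $\tau_0$ on, and only ridge steps then change $a$. Each ridge step has $a\Delta a\le16\gamma_k$. Consequently, if $\tau<\infty$,

$$
\sum_{\tau_0\le k<\tau,\ k\text{ ridge}}\gamma_k\ge cR^{2L}. \tag{10}
$$

**Step 3: The traps.** By (5), a step on $x_\sigma$, $\sigma=\pm1$, gives

$$
\Delta v=\sigma\gamma r\,\varphi_1'(b+\sigma v-4),\qquad \Delta b=\theta^2\gamma r\,\varphi_1'(b+\sigma v-4).
$$

A trigger step has $\Delta v\ge0$ and $\Delta b=0$. A ladder step changes neither.

It follows that $\{v\ge b\}$ is absorbing, and that $\{v\le-b\}$ is absorbing once the triggers are off. In either set, the output at one ridge input is zero. Hence the network fails if $\tau<\infty$ and $|v_\tau|\ge b_\tau$.

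Next we show that $b$ hardly moves. Let $\mathbb E_k$ denote expectation given the past. For $k<\tau$ we have $\mathbb E_k\Delta b\le\frac85\theta^2\gamma_k$. At least one ridge input has pivot activation at least $1/2$, so $\mathbb E_k\Delta a\ge\gamma_k/(10a_*)$. Since $a_{k\wedge\tau}\le2a_*$, summation gives

$$
\mathbb E\big[\sup_k b_{k\wedge\tau}-1\big]\le32\theta^2a_*^2\le32R^{-2}.
$$

It remains to prove that $\mathbb P(\mathcal S)=o(1)$, where

$$
\mathcal S=\{\tau<\infty,\ |v_\tau|<b_\tau\le2\}.
$$

When $k<\tau$ and $|v|<b\le2$, both ridge preactivations lie in $(-4,0)$. A ridge step is then exactly

$$
v\longmapsto(1+\gamma)v+\sigma\gamma b, \tag{11}
$$

where $\sigma$ is a fresh fair sign.

**Step 4: The case $\epsilon\ge N^{-6}$.** Put $\bar\gamma_k=\min\{\gamma_k,2\}$ and

$$
U_k=\frac{\mathbb I(|v_k|<b_k\le2)}{v_k^2+64\bar\gamma_k},\qquad\tau_0\le k\le\tau.
$$

Once $U$ vanishes it stays zero, and steps that are not ridge steps do not increase it. We claim that a ridge step satisfies

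$$
\mathbb E_\sigma[U_{k+1}]\le\frac{U_k}{1+\bar\gamma_k/64}. \tag{12}
$$

We may assume $U_k>0$. Suppose first that $\gamma<2$. By (11), the next denominator is at least $\mu+\sigma\nu$, where

$$
w=(1+\gamma)v,\qquad \mu=w^2+\gamma^2b^2+64\gamma,\qquad \nu=2\gamma bw.
$$

The mean of $1/(\mu+\sigma\nu)$ is $1/(\mu-\nu^2/\mu)$, and $\nu^2/\mu\le\gamma w^2/4$. Since $(1+\gamma)(1-\gamma/4)\ge1$ and $b\ge1$,

$$
\mu-\nu^2/\mu\ge(1+\gamma)v^2+\gamma^2+64\gamma\ge(1+\gamma/64)(v^2+64\gamma).
$$

Suppose instead that $\gamma\ge2$. With probability at least $1/2$ we have $\sigma v\ge0$. In that case the new value of $b-\sigma v$ is $b-\sigma v-(1-\theta^2)\gamma(b+\sigma v)\le0$, so $U_{k+1}=0$. Thus $\mathbb E_\sigma[U_{k+1}]\le1/256$, whereas $U_k\ge1/132$. This proves (12).

Multiply $U_k$ by the product of $1+\bar\gamma_l/64$ over the ridge steps $\tau_0\le l<k$, and stop at $\tau$. By (12) the result is a nonnegative supermartingale, with initial value at most $1/(64\epsilon)$.

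On $\mathcal S$ we have $U_\tau\ge1/132$. Also $\bar\gamma_l\ge\min\{1,2/\gamma_*\}\gamma_l$, so (10) gives $\sum\bar\gamma_l\ge c\min\{R^{2L},R^2/\epsilon\}$. The maximal inequality yields

$$
\mathbb P(\mathcal S)\le\frac3\epsilon\exp\big(-c\min\{R^{2L},R^2/\epsilon\}\big)\le3N^6e^{-cR^{2L}}+3e^{-cR^2}.
$$

This is $o(1)$ when $c_0$ is small.

**Step 5: The case $\epsilon<N^{-6}$.** Now $n_1\le N$. Initially $f(x'_\pm)=8\pm8(\hat\pi_+-\hat\pi_-)$. By (8), one trigger has $f\le8-8/N$.

Let $k_0=\lfloor c'/(N\epsilon)\rfloor$, with $c'$ a small constant. By Lemma 6, all weights and outputs move by at most $Kc'/N$ in the first $k_0$ steps. During these steps, that trigger has $r\ge1/N$, and the pivot has $\varphi_1'\ge1$ there. Each draw of it therefore adds at least $\epsilon/N$ to $v$. With probability $1-o(1)$ it is drawn at least $k_0/10$ times.

Let $\tau_1$ be the minimum of $\tau$ and the first time at which $|v|<b\le2$ fails. Let $\Pi_k$ be the product of $1+\gamma_l$ over the ridge steps $l<k$. Then $\tau_1>k_0$ and $\Pi_{k_0}\le2$. Divide (11) by $\Pi$ and recall that triggers never decrease $v$. For $k_0\le k\le\tau_1$ we get

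$$
\frac{v_k}{\Pi_k}\ge cN^{-2}+M_k,\qquad
M_k=\sum_{l<k\wedge\tau_1,\ l\text{ ridge}}\frac{\sigma_l\gamma_lb_l}{\Pi_l(1+\gamma_l)}.
$$

The process $M$ is a martingale. At a ridge step, $\gamma_l/\Pi_{l+1}=\Pi_l^{-1}-\Pi_{l+1}^{-1}$, so the quadratic variation of $M$ is at most $4\gamma_*$. By Doob's inequality, $\sup_k|M_k|\le cN^{-2}/2$ except with probability $KN^4\gamma_*=o(1)$.

Outside these two exceptional events, $v_k\ge cN^{-2}\Pi_k/2>0$ for $k_0\le k\le\tau_1$. Suppose that $\mathcal S$ also holds. Since $\{v\ge b\}$ is absorbing and $b$ is nondecreasing, $v_k<b_k\le2$ for all $k\le\tau$. As $v_{\tau_1}>0$, it follows that $\tau_1=\tau$. By (10) and $\gamma_*\le1$,

$$
v_\tau\ge cN^{-2}e^{cR^{2L}}>2
$$

when $c_0$ is small and $R$ is large. This contradicts $\mathcal S$. Hence $\mathbb P(\mathcal S)=o(1)$ in both cases, which proves (b). ∎

### C.4 Proof of Proposition 4

Equations (5) remain valid for the new law. The Gaussian neurons affect the other weights only through $H_2$. If they form a fraction $\hat\lambda\le1/4$, then on a finite time interval they change $H_2$ by at most $Q\hat\lambda$, compared with the average over the other neurons. By Lemma 6 and Gronwall's lemma, the other weights and the outputs stay within $e^Q\hat\lambda$ of those of the system without Gaussian neurons. This holds for the limit, and for SGD fed with the same data.

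**The network.** With probability at least $1-\delta$ we have $\hat\lambda\le\lambda/\delta$. Theorem 3(b) applies to the remaining neurons, so the loss is at least $1$ up to time $T^*$ when $\lambda$ is small. If $n_1\le N$ and $\lambda\le\delta/N$, then with probability at least $1-\delta$ there is no Gaussian neuron at all, and Theorem 3(b) applies at all times.

**The limit.** For small $\lambda$, we have $\beta(t_0)\ge R/2$ and $|v|\le1/8$ on $[0,t_0]$. Inequality (7) holds from $t_0$ until $|v|$ first reaches $1/2$.

On that interval, $\max_xr(x)\le Ce^{-t/C}$, where $C$ depends on $R$ but not on $\lambda$. Since $\partial_t\beta\le8\max_xr(x)$, the weight $\beta$ stays bounded. By (5), so does every $a$. Hence all velocities are at most $Ce^{-t/C}$, uniformly over the neurons.

Choose $t_1\ge t_0$ such that this bound has integral at most $1/8$ over $[t_1,\infty)$. Then take $\lambda$ so small that $|v|\le1/8$ on $[0,t_1]$. Now $|v|$ never reaches $1/2$. So (a) holds, the weights converge uniformly, and their velocities tend to zero uniformly. For $L=3$ this implies all four convergence conditions in Assumption 3 of Pham and Nguyen.

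**The other hypotheses.** The first layer has full support, and $\varphi_2'$ and $\varphi_3'$ never vanish. The initial outputs at the triggers are positive, so $\mathscr L(W(0))<\mathbb E_Z\mathcal L(Y,0)$.

For universal approximation, choose the last three coordinates of $u$ to be $(-4,0,0)$. Taking the first three to be $(-4,0,0)$, $(-4,8/\theta,0)$ or $(0,-4/\theta,\pm4)$ gives $16$ times the indicator of $\{x_-\}$, $\{x_+,x_-\}$ or $\{x'_\pm\}$, respectively. Together with the atoms of levels $l\in[J]$, these features span all functions on the inputs. ∎

## D One fixed problem: proof of Theorem 5

**Step 1: Construction.** Let $\varphi_1(s)=\cos s-e^{-1/2}$. Then $\varphi_1(0)>0$, and $\mathbb E\varphi_1(u)=0$ for $u\sim\mathsf N(0,1)$. With $\langle s\rangle=(e^2+s^2)^{1/2}$, let $\varphi_2=\dots=\varphi_{L-1}=\varphi$, where

$$
\varphi(s)=\int_0^s\frac{ds'}{\langle s'\rangle\log^2\langle s'\rangle}+\frac12\sum_{j\ge1}2^{-j}\arctan\frac s{R_j}.
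$$

The numbers $R_j\ge1$ are chosen in Step 4, and no constant below depends on them. The function $\varphi$ is smooth, odd, bounded, and concave on $[0,\infty)$, with $0<\varphi'\le1$.

The sample is $(0,0)$ or $(1,1)$ with equal probability. We call these the *clock* sample and the *test* sample. Set

$$
\mathcal L(0,\hat y)=\varphi(\infty)-\varphi(\hat y),\qquad \mathcal L(y,\hat y)=1+\cos\hat y\quad(y\ne0).
$$

The MF equations have a solution in which $u$ stays fixed, all $a$ coincide, and the test output is zero, because the test sample then has zero gradient. By uniqueness this is the limit. Thus $\mathscr L(W(t))\ge1$. Also $\partial_tw_L\ge c\varphi'(Kw_L)$, so $w_L(t)\to\infty$.

For the network, write $\Phi(H_2)$ for the output as a function of $H_2$, and put

$$
g=\hat{\mathbb E}[a\varphi_1(u)],\qquad q=\hat{\mathbb E}[\varphi_1(u)],\qquad \Pi=w_3\cdots w_L,\qquad \nu=\sin(\Phi(g))\,\Phi'(g).
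$$

The test output is $\Phi(g)$. Fix a small constant $c_1$. If all $w_i\ge1$ and $|\Phi(g)|\le2c_1$, then $H_2,\dots,H_L$ at the test input lie in $[-1,1]$, where $\varphi'\ge c$. So $\Phi(g)/g$ and $\Phi'(g)$ lie in $[c\Pi,\Pi]$. For $c_1$ small enough, this gives

$$
|g|\le1/160,\qquad \nu/g\ge c\Pi^2. \tag{13}
$$

Let $R=R(n)\to\infty$ with $R\le\log n$, and let $T=c_2R^2$ for a small constant $c_2$. Then $\epsilon Q\to0$. Let $\tau$ be the first step with $|\Phi(g)|\ge c_1$, and put $k_1=\min\{\tau,\lfloor T/\epsilon\rfloor\}$.

By the central limit theorem and the law of large numbers, with probability tending to one the initial sample satisfies

$$
1/n\le|g|=|q|\le n^{-1/4},\qquad \hat{\mathbb E}[\sin^2u]\ge0.4.
$$

We work on this event. By Lemma 6, $|\Phi(g)|\le2c_1$ for all $k\le k_1$.

**Step 2: The sampling error keeps its sign.** Let $s$ be the initial sign of $g$. A clock step adds the same amount to every $a$. Let $w_2$ be $1$ plus the sum of these amounts. We prove by induction that, up to step $k_1$, the quantities $sg,sq,w_2,\dots,w_L$ are nondecreasing and every neuron satisfies

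$$
|a-w_2|\le1/20,\qquad |u-u(0)|\le1/20. \tag{14}
$$

At the clock input, the induction hypothesis gives $cw_i\le H_i\le Kw_i$ for $2\le i\le L$. Up to positive constant factors, a clock step has

$$
\Delta w_i\asymp\epsilon\,\varphi'(H_i)\prod_{l>i}w_l\varphi'(H_l),\qquad2\le i\le L. \tag{15}
$$

Here the factor $\varphi'(H_L)$ comes from the loss. Such a step fixes $u$, $q$ and $a-w_2$, and has $\Delta g=q\Delta w_2$. So it preserves the hypothesis.

A test step has $\Delta a=\epsilon\nu\varphi_1(u)$ and $\Delta u=-\epsilon\nu a\sin u$. For $i\ge3$, concavity gives $0\le w_i\partial_{w_i}\Phi/\Phi\le1$, so $0\le w_i\Delta w_i\le\epsilon$. By Taylor's formula,

$$
\Delta q=\epsilon\nu\big(\hat{\mathbb E}[a\sin^2u]+O(\epsilon Q)\big),\qquad
\Delta g=\epsilon\nu\big(\hat{\mathbb E}[\varphi_1(u)^2+a^2\sin^2u]+O(\epsilon Q)\big).
$$

By (14), $\hat{\mathbb E}[\sin^2u]\ge0.35$ and $a\ge0.95w_2$. Using (13), we get for large $n$

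$$
s\Delta q\ge0,\qquad s\Delta g\ge\tfrac14\epsilon|\nu|w_2^2\ge c\epsilon\,(w_2\cdots w_L)^2|g|. \tag{16}
$$

Moreover $|\Delta a|,|\Delta u|\le2\epsilon|\nu|w_2^2\le8s\Delta g$. Over all test steps so far, these increments total at most $8|g|\le1/20$. This proves (14) and completes the induction.

**Step 3: Growth.** Since $H\varphi'(H)\le\varphi(H)\le K$ for $H\ge0$, (15) gives $w_i\Delta w_i\le K\epsilon$ at clock steps too. Hence $w_i^2\le K(1+T)$ up to step $k_1$. For $c_2$ small, all clock preactivations are then at most $R$. Therefore

$$
\varphi'(H_i)\ge\kappa/R,\qquad\text{where }\kappa=\min\{1,R\varphi'(R)\}.
$$

Divide $[0,T]$ into $L$ equal windows. With probability tending to one, each sample is drawn at least $T/(3L\epsilon)$ times in each window. Suppose that this happens and that $\tau>T/\epsilon$.

By (15), $w_L\ge c\kappa R$ after the first window. After the second, $w_{L-1}\ge c\kappa^KR$, and so on. After $L-1$ windows, $w_i\ge c\kappa^KR$ for all $i\ge2$. Applying (16) in the last window gives

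$$
|g|\ge n^{-1}\exp\big(c_3\kappa^{K_3}R^{2L}\big)
$$

for some constants $c_3\le1$ and $K_3$. This contradicts (13) whenever

$$
c_3\kappa^{K_3}R^{2L}\ge\log n. \tag{17}
$$

So under (17), $\tau\le T/\epsilon$ with probability tending to one.

Theorem 1, applied on fixed time intervals, shows that $\epsilon\tau\to\infty$ in probability. In the limit $w_L(t)\to\infty$, and in the network $w_L$ is nondecreasing up to $\tau$. Theorem 1 therefore also shows that $w_L$ at step $\tau$ tends to infinity in probability. The clock loss at that step tends to zero, and so

$$
\mathscr L(\mathbf W(\tau))\le\tfrac12(1+\cos c_1)+o_{\mathbb P}(1).
$$

This is at most $1-c$ with probability tending to one.

**Step 4: Choice of the scales.** The integral term of $\varphi$ gives $\kappa\ge c/\log^2R$. So (17) holds for all large $n$ with $R^2=(\log n)^{1/L}(\log\log n)^K$.

At $R=R_j$ we have $\kappa\ge2^{-j-2}$. Given integers $N_j$, define

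$$
R_j=\big(c_3^{-1}2^{(j+2)K_3}\log N_j\big)^{1/(2L)}.
$$

Then (17) holds for $n=N_j$ and $R=R_j$. Choose $N_j$ increasing so fast that

$$
R_j^2\le\min\{\omega(N_j),\log\log N_j\}\,(\log N_j)^{1/L}.
$$

Use $R(n)=R_j$ for $n=N_j$, and the first choice of $R$ for all other $n$. Then $T_n=c_2R(n)^2$ has both required properties. ∎
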